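# Cup Games Against Elevated Adversaries, With and Without Resource Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In every step of the cup game, a filler pours at most $1-\varepsilon$ units of water into $n$ cups, and an emptier takes one unit out of one cup. The backlog is the largest fill. Bender and Kuszmaul achieved backlog $O(\log\log n)$, with high probability at each step, against a filler who sees every cup that rises above a wall of height 3. Their theorem requires $\varepsilon\ge 1/\operatorname{polylog} n$.

We remove this requirement for every constant wall height $h>4$. Even when $\varepsilon=0$, the emptier can keep the backlog $O(\log\log(T/\delta))$ for $T$ steps with probability $1-\delta$. In unending games, $\varepsilon\ge 2^{-\operatorname{polylog} n}$ suffices for backlog $O(\log\log n)$. Both statements fail for every $h<4$.

We also lower the wall in the original theorem from 3 to 2 and extend it to all $0<\varepsilon\le 1/2$, with backlog $O(\log\log n+\log(1/\varepsilon))$. For $2\le h\le 3$, the smaller of this bound and $O(\log n)$ is optimal.

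## 1 Introduction

The *cup game* starts with $n\ge2$ empty cups. In each step, the *filler* divides at most $1-\varepsilon$ units of water among them, where $0\le\varepsilon\le1/2$ is the *resource augmentation*. The *emptier* then either skips its turn or *serves* one cup, removing one unit (or everything, if the cup holds less). The *backlog* is the fill of the fullest cup. The game models a processor that must keep up with $n$ queues of work.

The greedy algorithm always serves the fullest cup. Its backlog is $O(\log n)$, which is optimal against a fully adaptive filler [1, 9]. Against an oblivious filler, randomization gives backlog $O(\log\log n)$ [2, 8]. Kuszmaul showed that this needs no resource augmentation for the first $2^{\operatorname{polylog} n}$ steps [14], and that $\varepsilon=2^{-\operatorname{polylog}n}$ gives an *unending guarantee*, one that holds at each step however late [15]. The recent semi-oblivious game [13] concerns a different question, since it limits the information of the emptier.

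**A filler who looks over a wall.** An *$h$-elevated filler* learns, after every move of either player, which cups hold more than $h$ units and exactly how much they hold. Bender and Kuszmaul [3] introduced this adversary, with $h=3$, to model feedback from overloaded queues. They proved an unending guarantee of $O(\log\log n)$ for $\varepsilon\ge1/\operatorname{polylog}n$. To our knowledge, this is the best previous result in the model. It uses exponentially more augmentation than [15], and it gives nothing when $\varepsilon=0$.

**Our results.** We improve the theorem of [3] in two directions.

**THEOREM 1.1.** *Let $0<\varepsilon\le1/2$ and $0<p\le1/2$. There are emptying algorithms whose backlog after any given step, against any $h$-elevated filler, is with probability at least $1-p$*

*(a) $O(\log(1/\varepsilon)+\log\log(n/p))$, if $h\ge2$;*

*(b) $O(\log\log(n/(\varepsilon p)))$, if $h>4$ is a constant.*

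Part (a) contains the theorem of [3] and comes from refining its algorithm. Part (b) rests on a new algorithm, which needs no augmentation over a bounded horizon.

**THEOREM 1.2.** *Fix $h>4$, and let $\varepsilon\ge0$, $T\ge2$ and $0<\delta\le1/2$. There is an emptying algorithm that, against any $h$-elevated filler, keeps the backlog $O(\log\log(T/\delta))$ throughout the first $T$ steps with probability at least $1-\delta$. The game may start from any state, known to both players, with all fills at most 1.*

The restrictions in these theorems are needed.

**THEOREM 1.3.** *Fix $h$, let $n$ and $T$ be sufficiently large, and let $\varepsilon\le1/T$. Against any emptying algorithm, an $h$-elevated filler can ensure with probability at least $1/2$ that the backlog after step $T$ is*

*(a) $\Omega(\min\{\log n,\log T\})$, if $h\le3$;*

*(b) $\Omega(\min\{(\log n)^{1/2},(\log T)^{1/3}\})$, if $h<4$;*

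*(c) $\Omega(\min\{\log n,\log\log T\})$, for every $h$.*

By (a), the hypothesis on $\varepsilon$ in [3] cannot be weakened at height 3. By (b), the constant 4 in our theorems is optimal.

Combining these results with Lemma 7.1 and Proposition 7.1 gives the optimal unending guarantee in three regimes, for failure probability $n^{-c}$ with constant $c\ge2$.

| Wall height | Optimal backlog |
|---|---|
| $h<2$, with $\varepsilon$ below a constant depending on $h$ | $\Theta(\log n)$ |
| $2\le h\le3$ | $\Theta(\min\{\log n,\ \log\log n+\log(1/\varepsilon)\})$ |
| $h>4$ | $\Theta(\min\{\log n,\ \log\log(n/\varepsilon)\})$ |

We do not determine the optimal backlog for $3<h\le4$.

**Earlier ideas that we use.** Fresh random thresholds for each unit of water, random slots with delayed disclosure, and random restarts come from [3]. Bounding one height level in terms of a lower one follows the spirit of [14]. We use the binary-tree private counter of [6, 10]. Protecting an algorithm's random bits by differential privacy is an idea of Hassidim et al. [12]. Maintaining a distribution over states through couplings is familiar from online paging [4].

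**Paper outline.** Section 2 presents the algorithm for Theorem 1.2, and Section 3 explains its design. Section 4 bounds its backlog, and Section 5 bounds its failure probability. Section 6 proves Theorem 1.1. Section 7 proves the lower bounds.

## 2 The Conveyor Emptying Algorithm

Fix $\gamma\in(0,1/10]$ with $4+4\gamma\le h$. Let $L=\lceil C_0\ln(T/\delta)\rceil$, where $C_0$ is sufficiently large in terms of $\gamma$, and set
$$\sigma=L^{-3},\quad K=L^4,\quad m=L^8,\quad \eta=L^{-9},\quad N=L^{22},\quad P=8LN,\quad W=\frac N{4L}.$$
In estimates involving these parameters, implicit constants may depend on $\gamma$ but not on $C_0$. We call data *public* when the analysis will allow the filler to know it.

### 2.1 The state

**Cups.** Cup $j$ has:

- a public *ceiling* $U_j$, which starts at its fill $f_j$ and grows by all water poured into it;
- a public *progress* $x_j\in\{0,\dots,m-1\}$, initially 0;
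- a secret *threshold* $\tau_j$, uniform in $\{1,\dots,m\}$.

Its *residual* is $r_j=U_j-1-x_j/m$. The cup is *tall* if $U_j>2+\gamma$.

There is also an unlimited supply of *virtual* cups. These have thresholds and progress, receive no water, and are never tall. Serving one means skipping. Sums over cups exclude them.

**Tickets.** The algorithm issues consecutively numbered *tickets* to cups, in *pools* of $P$ tickets. Let $I$ be the largest number issued so far. A ticket and its cup are *live* until the ticket is cancelled. A cup holds at most one live ticket, and that ticket is *marked* if $\tau_j=x_j+1$.

Let $A$ be the set of marked live tickets, and let $S\subseteq A$ be the secret set of those that have been served. Put $k=|S|$ and $u=|A|-k$. The operations below preserve the identity
$$f_j=U_j-\mathbf 1[\tau_j\le x_j]-\mathbf 1[j\text{ holds a ticket in }S].\tag{2.1}$$

Ticket $i$ has weight $w_i=e^{-i/N}$. Let $\mu_{A,k}$ be the distribution on $k$-subsets of $A$ in which a subset has probability proportional to the product of its weights. This is the intended distribution of $S$.

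**Position.** The algorithm keeps a public real number $s$, the *position*. Define $p_i(s)=1/(1+e^{(i-s)/N})$. The state is *centered* if
$$\sum_{i\in A}p_i(s-W)+3L\ \le\ k\ \le\ \sum_{i\in A}p_i(s+W)-3L.$$

### 2.2 The operations

**Open a cup.** Publish $\tau_j$, and lower $U_j$ by the two indicators in (2.1). Then set $x_j=0$ and draw a new threshold. As a standing rule, any tall, non-live cup with $x_j>0$ is opened immediately.

**Advance.** Add one ticket to $S$ using the coupling of Lemma 5.1, and serve its cup. Increase $s$ by $m$.

**Flush.** Take the $L$ tall live cups with the highest ceilings, or all of them if there are fewer. Let $B$ be the set of their marked tickets. Lemma 5.3 chooses a set $Y\subseteq B$ and updates $S$ so that $S\cap B=Y$. If $Y\ne\emptyset$, the update adds exactly one ticket, whose cup is served. Otherwise $S$ is unchanged. Publish $Y$, open all the chosen cups, and cancel their tickets.

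**Expire a pool.** Halt if one of its marked live tickets is outside $S$. Otherwise, cancel its live tickets and increment the progress of their cups. If some $x_j$ reaches $m$, decrement $U_j$, set $x_j=0$, and draw a new threshold.

**Admit a pool.** A cup is *eligible* if it is not live, $r_j\ge0$, and $U_j\le2+2\gamma$. Find the largest $y\in\{0,\sigma,2\sigma,\dots\}$ such that at least $P$ eligible cups have residual in $[y,y+\sigma)$, and give tickets to $P$ of them. If there is no such $y$, use $P$ fresh virtual cups and put $y=-\sigma$. We call $y$ the pool's *level*.

Next, reset $s=I-m\tilde u$, where $\tilde u$ is the estimate defined below. *Reject* the admission, and halt, if $|s-(I-P-2LN)|>N$. Finally, draw an independent *test sample* from $\mu_{A,k}$, and halt if it contains a new ticket.

**The estimate $\tilde u$.** The value of $u$ changes as follows:

- admitting pool $a$ adds its number $c_a$ of marked tickets;
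- an advance subtracts 1;
- a flush subtracts $\mathbf 1[Y\ne\emptyset]+|B|-|Y|$;
- an expiry changes nothing.

Only the numbers $c_a$ are secret. Whenever a dyadic interval of the pool indices $1,2,\dots$ is completed, publish the sum of its $c_a$ plus independent Laplace noise of scale $8L/\eta$. Each prefix of the indices is a union of at most $L$ such intervals. Using their noisy sums in place of $\sum_a c_a$ defines $\tilde u$.

**Initialization.** Start with a virtual pool, numbered 0, holding tickets $-P+1,\dots,0$. Set $s=-2LN$ and $u=2LN/m$, and draw $S$ from $\mu_{A,|A|-u}$. Then admit pool 1.

The algorithm halts if its state is ever not centered. All ties are broken by cup index.

---
**Algorithm 1** A step of the Conveyor Algorithm

1. The filler pours. Add the water that entered live cups to a *meter*, initially 0.
2. If the meter is at least $1+\gamma$, reset it to 0 and flush.
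3. If no cup has been served in this step, take the first action that applies:
   - if the previous step contained flush number $K,2K,3K,\dots$, make a *forced* advance;
   - if some non-live cup is tall, serve the one with the highest ceiling and decrement its ceiling (a *greedy service*);
   - otherwise, make a *calm* advance.
4. If $s\ge I-6LN$ and the second-newest pool has not expired, expire it. If $s\ge I-2LN$, admit a pool.
---

Every step serves exactly one real or virtual cup. By (2.1), a real cup holds at least one unit when it is served. At most two pools are live at once. Flushes cannot occur in consecutive steps, so every scheduled forced advance takes place.

An *epoch* lasts from one admission to the next. Its pool and its level are those of the admission that begins it.

## 3 Technical Overview

Random thresholds produce a fluctuating demand for service. In [3], spare capacity absorbs the fluctuations. When $\varepsilon=0$, the emptier must instead correct for them, and its corrections may reveal the thresholds. We therefore base all corrections on a noisy count.

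The error in that count must be stored somewhere, because water is conserved. We store it in the size of $S$. Tickets well before position $s$ have almost surely been served, and tickets well after it almost surely have not. The tickets near $s$ absorb the error.

The filler could now try to estimate $|S|$ by pushing live cups over the wall. Even a faint statistical signal would accumulate over time. A flush erases the signal exactly. With at most one service, it makes the statuses of up to $L$ tickets independent, with publicly known probabilities.

This leaves a cost to account for. The filler can provoke services to live cups while fuller cups wait. However, it must pour water into low cups to do so, and a potential function shows that this water pays for the diverted services.

## 4 Bounding the Backlog

Time $t$ means the end of step $t$. Let $\zeta_j=\mathbf 1[\tau_j\le x_j]-x_j/m$. For $t_0<t_1$, let $J(t_0,t_1)$ be the set of real cups that are opened, or whose ticket expires, between these times. A run is *regular* if every pool has at most $2P/m$ marked tickets and, for all $t_0<t_1\le T$,
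$$\sum_j\big(\zeta_j(t_1)-\zeta_j(t_0)\big)\le2\eta|J(t_0,t_1)|+8L/\eta.\tag{4.1}$$

**PROPOSITION 4.1.** *In a regular run that does not halt, the backlog is $O(\log L)$ throughout the first $T$ steps.*

We begin with a form of the usual analysis of greedy. For a list of heights $a_j$, write $\Phi_z=\sum_j(a_j-z)^+$.

**LEMMA 4.1.** *Consider a finite sequence of lists, the first of which has no height above $z_0$. Suppose that $\Phi_{z_0}\le Q$ throughout. Suppose also that, for every $z\ge z_0$, $\Phi_z$ grows by at most $c$ over any stretch of transitions that each end with some height at least $z+d$. Then every height is at most $z_0+2c+O(d\log(2+Q/d))$.*

*Proof.* Let $\phi(z)$ be the maximum of $\Phi_z$ over the sequence. A list with all heights below $z+d$ satisfies $\Phi_z\le\Phi_{z-d}/2$. Going back to the most recent such list gives $\phi(z)\le\phi(z-d)/2+c$. Hence $\phi(z_0+id)\le2^{-i}Q+2c$. Every height is at most $z+\phi(z)$, so taking $i=\lceil\log_2(2+Q/d)\rceil$ proves the lemma. ∎

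**LEMMA 4.2.** *Live cups always satisfy $U_j\le4+4\gamma$. The cups that the filler sees are exactly those with $U_j>h$, and for them $f_j=U_j$.*

*Proof.* Consider the ceilings of the live cups at time 0 and just after each flush. Less than $2+\gamma$ water enters live cups between flushes, and admitted cups have ceiling at most $z_0=2+2\gamma$.

Let $d=3/L$ and $z\ge z_0$. If a ceiling of at least $z+d$ survives a flush, then that flush removed at least $Ld=3$ from $\Phi_z$. Lemma 4.1, with $c=0$ and $Q=T$, therefore bounds the surviving ceilings by $z_0+O(\log(TL)/L)\le2+3\gamma$. Adding the water poured before the next flush proves the first claim.

A cup with $U_j>h$ is thus not live, and it was already tall before the latest pour. The standing rule gives $x_j=0$, so $f_j=U_j$. Every other cup has $f_j\le U_j\le h$. ∎

A pour moves a cup's residual through an interval. The part of that interval below $v$ is said to be poured *below $v$*. The *slack* of an epoch of level $y$ is the sum of two quantities: the water poured below $y+2\sigma$, and the *unused capacity*, which is the number of steps minus the total water poured. The epoch is *paid* if its slack is at least $22P/m$.

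**LEMMA 4.3.** *Suppose a completed epoch is unpaid and its level satisfies $y+2\sigma\le\gamma$. Then at its start,*
$$\sum_j(r_j-y-\sigma)^+=O(P/\sigma).$$

*Proof.* We first find a calm advance. After the older pool expires, the epoch makes at least $P/(2m)-1$ advances. If all of them are forced, then at least $KP/(3m)$ water enters live cups of the epoch's own pool. By Lemma 4.2, each such cup receives at most 4 units while live, and the first $\sigma$ units are poured below $y+2\sigma$. The slack would then be at least
$$\frac\sigma4\cdot\frac{KP}{3m}=\frac{LP}{12m}\ge\frac{22P}m,$$
a contradiction.

Let $H$ be the set of non-live cups with $U_j>2+2\gamma$ just before the admission. At most $3P/\sigma$ other cups have $r_j\ge y+\sigma$ at that moment. Indeed, at most $P$ of them are live, and fewer than $P$ are eligible in each of at most $2/\sigma$ higher bands. These cups contribute $O(P/\sigma)$ to the sum, so it remains to bound $\sum_{j\in H}U_j$.

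Consider the $t$ steps from the start of the epoch up to the calm advance. Let $Z\supseteq H$ be the set of cups whose residual is at least $y+2\sigma$ at some moment in this period. Tall cups have residual above $\gamma$, so only pouring can raise a residual that is below $y+2\sigma$. Each cup of $Z$ that starts below $y+\sigma$ therefore contributes at least $\sigma$ to the slack. The slack is less than $P$, so $|Z\setminus H|\le4P/\sigma$.

The cups of $Z$ receive at least $t-P$ water. Greedy services lower their ceilings by at most $t$ in total. Openings and expiries do not affect $H$, and they lower each other ceiling by at most 2. Thus $\sum_{j\in Z}U_j$ falls by at most $P+2|Z\setminus H|$.

At the calm advance, ceilings in $H$ are at most $2+\gamma$, and all ceilings are at most 5. The initial ceilings therefore satisfy
$$\sum_{j\in H}(U_j-2-\gamma)\le P+7|Z\setminus H|=O(P/\sigma).$$
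Each term on the left is at least $\gamma U_j/3$, which proves the lemma. ∎

The next lemma shows that very little water lies above height 3.

**LEMMA 4.4.** *In a regular run that does not halt, $\sum_j(U_j-3)^+=O(P/\sigma)$ at every time up to $T$.*

*Proof.* For $z\in[\sigma,\gamma/4]$, define
$$g(r)=\min\{1,e^{-(r-z)/\sigma}\},\qquad D(r)=\int_r^\infty g(v)\,dv,\qquad \psi_z(r)=r-z-\sigma+D(r).$$
Then $(r-z-\sigma)^+\le\psi_z(r)\le(r-z)^+$. Let $\Psi_z=\sum_j\psi_z(r_j)$, and let $\Psi_z^*$ be its maximum over times up to $T$.

Fix a time $t_1$. Let $t_0$ be the start of the last epoch that is complete by $t_1$, is unpaid, and has level below $z+\sigma L$. If there is no such epoch, let $t_0=0$, at which time $\Psi_z=0$. By Lemma 4.3,
$$\Psi_z(t_0)\le O(P/\sigma)+\sigma(L+1)\,\big|\{j:r_j(t_0)>z\}\big|.\tag{4.2}$$

By (2.1), $r_j=f_j-1+\zeta_j+\mathbf 1[j\text{ holds a ticket in }S]$. The total fill changes by the number of skips minus the unused capacity. Writing $\Delta$ for the change from $t_0$ to $t_1$ and using (4.1), we get
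$$\Delta\Psi_z\le(\text{skips})-(\text{unused capacity})+\Delta\sum_jD(r_j)+2\eta|J(t_0,t_1)|+O(P).\tag{4.3}$$
We account for the positive contributions to (4.3) as follows.

- *Openings and greedy services.* Each leaves a residual above $\gamma$, so it raises $\sum_j D(r_j)$ by at most $D(\gamma)\le e^{-L}$. There are $O(PT)$ of them, so their total is $O(1)$.
- *Expiries.* The expiry of a real pool of level $y$ lowers at most $P$ residuals, each at least $y$, by $1/m$. This raises $\sum_j D(r_j)$ by at most $g(y-\sigma)P/m\le e^3g(y+2\sigma)P/m$. Charge this amount to the pool.
- *Skips.* A virtual pool causes at most $2P/m$ skips, and it has $g(y+2\sigma)=1$. Charge the skips to that pool.
- *Cups of $J(t_0,t_1)$ with $r_j(t_1)\le z-3\sigma$.* The last opening, greedy service or expiry to affect such a cup must be an expiry. Its pool has $y-\sigma\le z-3\sigma$, and hence $g(y+2\sigma)=1$. Charge the cup's $2\eta$ to that pool. Each pool receives at most $2\eta P\le P/m$ in this way.

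In total, a pool of level $y$ is charged at most $22g(y+2\sigma)P/m$.

Pouring never raises $\sum_j D(r_j)$. Moreover, each unit of slack in an epoch of level $y$ lowers the right side of (4.3) by at least $g(y+2\sigma)$. A paid epoch therefore cancels the charge on its pool.

Set aside the pool preceding $t_0$, the pool admitted at $t_0$, and the newest pool. Their charges total $O(P)$. Every other charged pool with an unpaid epoch has $y\ge z+\sigma L$, so these charges total $O(TPe^{-L})=O(1)$. It follows that
$$\Delta\Psi_z\le O(P)+2\eta\,\big|\{j:r_j(t_1)>z-3\sigma\}\big|.\tag{4.4}$$

A cup with residual above $z-3\sigma$ contributes at least $4\sigma L$ to $\Psi_{z-5\sigma L}$. For $z\ge\sigma+5\sigma L$, inequalities (4.2) and (4.4) now give
$$\Psi_z^*\le O(P/\sigma)+\tfrac12\Psi^*_{z-5\sigma L}.$$
We have $\Psi^*_\sigma\le T$. Iterating $L$ times gives $\Psi_z^*=O(P/\sigma)$ at $z=\sigma+5\sigma L^2\le\gamma/4$. Finally, $\psi_z(r_j)\ge(U_j-3)^+$. ∎

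*Proof of Proposition 4.1.* We apply Lemma 4.1 to all ceilings, with $z_0=5$, $d=1$ and $Q=O(P/\sigma)$.

Let $z\ge5$, and consider a stretch of steps that each end with some ceiling at least $z+1$. Suppose that $v$ water enters live cups during the stretch. By Lemma 4.2, this water does not raise $\Phi_z$. The number of flushes and forced advances is at most
$$\Big(\frac v{1+\gamma}+1\Big)\Big(1+\frac1K\Big)+2\le v+4.$$
Every other step makes a greedy service that lowers $\Phi_z$ by 1. Lemma 4.1 thus applies with $c=4$ and gives $f_j\le U_j=O(\log L)$. ∎

## 5 Bounding the Probability of Halting

**PROPOSITION 5.1.** *Against any $h$-elevated filler, with probability at least $1-\delta$, the first $T$ steps form a regular run that does not halt.*

Theorem 1.2 follows from Propositions 4.1 and 5.1.

**The couplings.** Let $e_k(A)$ be the $k$-th elementary symmetric polynomial in the weights of $A$, and put $\rho(A,k)=e_{k-1}(A)/e_k(A)$. Newton's inequalities imply
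$$\rho(A,k+1)\ge\frac{k+1}k\,\rho(A,k)\qquad(1\le k<|A|).\tag{5.1}$$
Under $\mu_{A,k}$, the odds that $i$ belongs to the sample are $w_i\,\rho(A\setminus\{i\},k)$. The following lemma is classical [5, 11].

**LEMMA 5.1.** *For $0\le k<|A|$, samples from $\mu_{A,k}$ and $\mu_{A,k+1}$ can be coupled so that the second contains the first.*

*Proof.* We use induction on $|A|$. The cases $k=0$ and $k+1=|A|$ are trivial. Otherwise, fix $i\in A$. By (5.1), we can couple the two membership indicators of $i$ monotonically. If they agree, apply the induction hypothesis to $A\setminus\{i\}$. If they differ, both remainders have law $\mu_{A\setminus\{i\},k}$, and we make them equal. ∎

**LEMMA 5.2.** *In a centered state, let $A'\subseteq A$ omit at most $L$ tickets, and let $|k'-k|\le L$. Then*
$$e^{(s-W)/N}\le\rho(A',k')\le e^{(s+W)/N}.$$

*Proof.* Darroch's theorem [7] states that a sum of independent Bernoulli variables is unimodal, with every mode within 1 of its mean. Apply it to the probabilities $p_i(s')$ for $i\in A'$. The sum equals $a$ with probability proportional to $e^{as'/N}e_a(A')$.

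For $s'=s+W$, the mean is at least $k'+1$, so $k'$ is at least as likely as $k'-1$. For $s'=s-W$, the mean is at most $k'-2$, so the reverse holds. These are the two claimed inequalities. ∎

The next lemma is what prevents a flush from leaking information.

**LEMMA 5.3.** *In a centered state, let $S\sim\mu_{A,k}$, and let $B\subseteq A$ have at most $L$ elements. We can sample $Y\subseteq B$ and a set $S'$ with $S\subseteq S'\subseteq A$ such that:*

1. *$Y$ contains each $i\in B$ independently with probability $p_i(s+W)$;*
2. *$S'\cap B=Y$ and $|S'|=k+\mathbf 1[Y\ne\emptyset]$;*
3. *given $Y$, the set $S'\setminus B$ has law $\mu_{A\setminus B,\,|S'|-|Y|}$.*

*Proof.* Put $X=S\cap B$, $\lambda=e^{(s+W)/N}$, $q_a=e_{a+1}(B)/e_a(B)$ and $\rho_a=\rho(A\setminus B,k-a)$. If $Y$ has the law in item 1, then for $0\le a<|B|$,
$$\frac{\Pr[|X|=a+1]}{\Pr[|X|=a]}=q_a\rho_a,\qquad\frac{\Pr[|Y|=a+1]}{\Pr[|Y|=a]}=q_a\lambda.$$
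Since $e^{2W/N}\le1+1/L$, Lemma 5.2 gives $\lambda/(1+1/L)\le\rho_a\le\lambda$. Thus $q_a\rho_a\le q_a\lambda$. For $a\ge1$, (5.1) also gives
$$q_a\lambda\le\frac a{a+1}\,q_{a-1}\lambda\le q_{a-1}\rho_{a-1}.$$
So $|X|$, $|Y|$ and $|X|+1$ are increasing in likelihood-ratio order, and hence in stochastic order. The quantile coupling of the two sizes therefore satisfies $|X|\le|Y|\le|X|+1$.

Sample $|Y|$ given $|X|$ by this coupling. If the sizes agree, put $Y=X$. Otherwise, extend $X$ within $B$ by Lemma 5.1. Given the two sizes, $Y$ has law $\mu_{B,|Y|}$, which proves item 1. Given the sizes and $Y$, the set $S\setminus B$ still has law $\mu_{A\setminus B,k-|X|}$.

If $Y=X\ne\emptyset$, obtain $S'$ by extending $S\setminus B$ within $A\setminus B$, again by Lemma 5.1. Otherwise, put $S'=S\cup Y$. Items 2 and 3 hold in each case. ∎

**An ideal run.** We now define a process that has no set $S$. It follows Section 2 with these changes:

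- each $Y$ is drawn directly from the law in Lemma 5.3(1), and the openings in that flush use $Y$ in place of $S$;
- $u$ is defined by its update rules, and $k=|A|-u$;
- the filler is shown the cups whose ceilings exceed $h$, together with those ceilings;
- the process stops early only if an admission is rejected.

Its *transcript* consists of the initial state, the filler's random bits, and everything published. The transcript determines the pours, ceilings, progress values, live tickets and position, as well as the sequence of operations.

**LEMMA 5.4.** *In the ideal run, condition on the transcript up to any moment between operations, and on all thresholds except one unpublished threshold $\tau$. Then every value of $\tau$ has probability between $e^{-\eta/4}/m$ and $e^{\eta/4}/m$.*

*Proof.* The likelihood of the transcript depends on $\tau$ only through the Laplace densities. In particular, the law of each $Y$ depends only on public data and on thresholds published in that same flush.

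The transcript fixes the tickets issued to the cup while its threshold was $\tau$. These tickets have distinct progress values, so at most one of them is marked. Changing $\tau$ therefore changes at most $2L$ dyadic sums, each by 1. This changes the likelihood by a factor of at most $e^{2L\cdot\eta/(8L)}=e^{\eta/4}$. Bayes' rule completes the proof. ∎

We use a variant of Claim 1 of [3], proved in Appendix A.

**CLAIM 1.** *Let $0<\eta\le1$ and $L>0$. Let $X_i\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. Let $\nu_i$ be $\mathcal F_{i-1}$-measurable, with $e^{-\eta/4}\nu_i\le\mathbb E[X_i\mid\mathcal F_{i-1}]\le e^{\eta/4}\nu_i$. With probability at least $1-2e^{-L}$, every prefix satisfies*
$$\Big|\sum_i(X_i-\nu_i)\Big|\le\eta\sum_i\nu_i+4L/\eta.$$

A *query* selects a currently unpublished threshold $\tau$ and a function $\varphi:\{1,\dots,m\}\to[0,1]$, using only the transcript so far. By Lemma 5.4, Claim 1 applies to any sequence of queries on distinct thresholds. Here $X_i=\varphi(\tau)$, and $\nu_i$ is the average value of $\varphi$. The $\sigma$-field $\mathcal F_{i-1}$ is generated by the transcript at query $i$ and the previously queried thresholds.

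We use $O(T^2)$ such sequences:

1. For each pool, query whether each ticket is marked when it is issued.
2. For each epoch, query whether each flushed ticket is marked, just before its flush.
3. Initially and after each advance, flush, expiry or admission, and for each $s'=s\pm W$, query $\mathbf 1[i\text{ is marked}]\,(1-p_i(s'))$ for all live tickets $i$.
4. For each $t_0$, query $\mathbf 1[\tau_j\le x_j(t_0)]$ just before the first opening or expiry that affects the real cup $j$ after $t_0$.
5. For each $t_0<t_1$, query $\mathbf 1[\tau_j\le x_j(t_1)]$ at time $t_1$ for all $j\in J(t_0,t_1)$.

Let $\mathcal G$ be the event that all these sequences satisfy the bound of Claim 1 and that every noise variable has magnitude at most $8L^2/\eta$. Then $\Pr[\mathcal G]\ge1-O(T^2e^{-L})$.

**LEMMA 5.5.** *On $\mathcal G$, the ideal run rejects no admission, is always centered, and is regular.*

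*Proof.* An epoch whose admission is not rejected has at most $(P+N)/m+1$ advances. Every $K$-th flush forces an advance, so the epoch has at most $2KP/m$ flushes. These cancel at most $2LKP/m=16N/L^2$ tickets.

At an admission, $|I-s-mu|=m|\tilde u-u|\le8mL^3/\eta=O(N/L^2)$. Advances and expiries preserve $I-s-mu$. A flush lowers $u$ by an amount between 0 and $|B|$. By sequence 2, throughout the epoch,
$$mu=I-s\pm O(N/L^2).\tag{5.2}$$
This also holds in the initial state.

By sequence 1, the next admission raises $mu$ by $P\pm O(N/L^2)$, and it raises $I$ by $P$. Resetting $s$ therefore moves it by $O(N/L^2)$. The old position was within $m$ of the new value of $I-P-2LN$, so the admission is not rejected. By induction, none is.

Now let $s'=s\pm W$, so that $I-s'\ge LN$. Comparison with an integral gives
$$\sum_{i=-\infty}^{I}(1-p_i(s'))=I-s'\pm O(1).$$
Indices that belong to expired pools or precede pool 0 are at most $s'-LN$, and they contribute $O(1)$. Tickets flushed from the remaining pools contribute $O(N/L^2)$. Sequence 3 then gives
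$$m\sum_{i\in A}(1-p_i(s'))=I-s'\pm O(N/L^2).$$
Since $W=N/(4L)$ exceeds the error terms by more than $3mL$, comparison with (5.2) shows that the state is centered.

Sequence 1 bounds the number of marked tickets in a pool by $2P/m$. Finally, $\zeta_j$ changes between $t_0$ and $t_1$ only for $j\in J(t_0,t_1)$, and these cups form a prefix of sequence 4. Adding the bounds for sequences 4 and 5 gives (4.1). ∎

*Proof of Proposition 5.1.* We attach a set $S$ to the ideal run for as long as the run remains centered. We maintain the following invariant: given all thresholds, all noise variables and the transcript so far, $S$ has law $\mu_{A,k}$.

Advances preserve the invariant by Lemma 5.1. Flushes preserve it by Lemma 5.3, which also gives $Y$ the law required by the ideal run. The other two operations are handled as follows.

- At an expiry, if all expiring marked tickets lie in $S$, delete them. Conditioned on this event, the remainder has the required law. Otherwise, *redraw* $S$ from the required law.
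- At an admission, keep $S$ if the test sample has no new ticket. Conditioned on this event, the test sample has the same law as $S$. Otherwise, *redraw* $S$ by replacing it with the test sample.

By Lemma 5.2, an expiring marked ticket has odds at least $e^{2L-1}$ of lying in $S$. A new marked ticket has odds at most $e^{2-2L}$ of lying in the test sample. Each expiry or admission thus causes a redraw with probability at most $Pe^{2-2L}\le e^{-L}$.

Until the first redraw, rejection or non-centered state, this process makes exactly the moves of the Conveyor Algorithm. By Lemma 4.2, it also shows the filler exactly its true view. By Lemma 5.5, the real run is therefore regular and does not halt, except with probability $O(T^2e^{-L})\le\delta$. ∎

## 6 Proof of Theorem 1.1

We first obtain a bounded-horizon guarantee for a wall of height 2. The construction modifies the Dual-Mode Algorithm of [3] so that no closed threshold remains unserved at the end of a round.

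**PROPOSITION 6.1.** *Let $\varepsilon>0$, $T\ge2$ and $0<\delta\le1/2$, and start from a known state with all fills at most 1. Against a 2-elevated filler, the emptier can keep the backlog $O(\log(1/\varepsilon)+\log\log(T/\delta))$ for $T$ steps with probability at least $1-\delta$.*

*Proof.* In this proof, let $L=\ln(2T/\delta)$ and $\ell=\lceil16L/\varepsilon^2\rceil$.

*The algorithm.* Cup $j$ has a counter $V_j$, which starts at its fill and grows by all water poured into it. It also has a secret threshold, uniform in $(1,2)$. When $V_j$ exceeds 2, the threshold *closes*. We then publish it, decrement $V_j$, and draw a new threshold.

Play proceeds in rounds. A threshold is *due* in the first round at whose start it is unclosed and at most $V_j$. The due thresholds receive distinct, uniformly random *slots* in $\{1,\dots,\ell\}$. The algorithm halts if more than $\ell$ are due. A threshold that closes without ever having been due gives its cup one *debt*.

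In each step, if any cup has a debt, serve the fullest such cup and cancel one of its debts. Otherwise, use the next slot, serving the cup assigned to it, if there is one. The round ends with slot $\ell$. At that point every closed threshold has been served.

*The filler's view.* The fill of cup $j$ is $V_j$, plus its number of closed unserved thresholds, minus 1 if its current threshold has been served. A cup with no closure in the current round therefore has fill at most 2, and is invisible.

When a threshold closes during the round in which it is due, publish its slot as well. If a cup has had a closure in this round, then its current threshold is unserved, so public data determine its fill. Hence public data determine both the filler's view and all debt services.

Each published slot is uniform among the slots not yet published in that round. Until the algorithm halts, we may therefore generate the public data by drawing each slot only when it is published. Continue this process without ever halting, publishing slot 1 if no slot remains. In this process, the unclosed thresholds are independent and uniform given the public data.

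*The length of a round.* Fix a round. Cut it off at time $T$ or after $\lceil4\ell/\varepsilon\rceil$ steps, if it has not ended earlier, and let $t$ be its resulting length. Call a threshold a *hit* if its counter first reaches it during these steps.

Reveal the thresholds that close, in order, and then the unclosed ones. Each is a hit with conditional probability equal to the length of the part of $(1,2)$ that its counter newly covered. These lengths sum to at most $(1-\varepsilon)t$. By Claim 1 with $\eta=\varepsilon/2$, except with probability $\delta/T$,
$$\text{hits}\le(1-\varepsilon/2)t+\varepsilon\ell/2.$$

Every debt is a hit, so $t\le\ell+\text{hits}$. Hence $t\le3\ell/\varepsilon$, and the length cutoff is not reached. In a completed round, $t=\ell+\text{debts}$. The number of thresholds due in the next round is then
$$\text{hits}-\text{debts}\le\ell-\varepsilon(t-\ell)/2\le\ell.$$
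A union bound over the rounds shows that, with probability at least $1-\delta$, all rounds are short and the algorithm does not halt.

*The backlog.* A cup's fill is at most 3 plus its number of debts. Thus the fullest cup is served whenever it holds more than 3 units. Apply Lemma 4.1 with $z_0=3$, $d=1$, $c=0$ and $Q=O(\ell/\varepsilon)$. ∎

*Proof of Theorem 1.1.* We use random restarts, as in [3]. Let $T=\lceil4n^2/(\varepsilon p)\rceil$ and $\delta=p/2$. Take the algorithm of Proposition 6.1 for part (a), and that of Theorem 1.2 for part (b). Its backlog bound $b$ has the order claimed in the theorem. If $b>n$, greedy already suffices, so assume that $b\le n$.

Run this algorithm from the empty state, and restart it every $T$ steps, with a uniformly random offset. At a restart, first play greedily until all fills are at most 1, and then begin a fresh copy. If a copy halts or exceeds backlog $b$, play greedily until the next restart.

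A greedy step either does not increase the total water or leaves all fills below 1. The total therefore never exceeds $2n^2$. Each step of the initial greedy phase of a restart lowers the total by at least $\varepsilon$, so that phase lasts at most $2n^2/\varepsilon$ steps.

A given step lies in such a phase with probability at most $p/2$. The copy started in its period fails with probability at most $p/2$, conditionally on the offset and the history before that copy. If neither event occurs, the backlog is at most $b$. ∎

## 7 Lower Bounds

Notation in this section is independent of Section 2. The filler always pours its full budget $\beta=1-\varepsilon$. We start with the guessing strategy of [2, 8].

**LEMMA 7.1.** *In $k-1$ steps on any $k$ cups, an oblivious filler can raise one of them to fill at least $\frac12\sum_{i=2}^k1/i$ with probability at least $1/k!$.*

*Proof.* Begin with all $k$ cups active. In each step, divide the budget evenly among the active cups, and then deactivate a uniformly random one. With probability at least $1/k!$, every active cup that is served is deactivated immediately. The last active cup is then never served. ∎

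In particular, failure probability $1/\operatorname{poly}(n)$ requires backlog $\Omega(\log\log n)$ for every $h$.

When $\varepsilon\le1/T$, a filler who sees a very full cup can *hold* it by pouring everything into it until step $T$. The cup loses at most one unit.

*Proof of Theorem 1.3(c).* Take the largest $k\le n$ with $2k\cdot k!\le T$. Run Lemma 7.1 up to $2\cdot k!$ times. With probability at least $1-e^{-2}$, some run succeeds and produces a visible cup of fill $\Omega(\log k)$. Hold that cup. ∎

**Calibration.** Assume from now on that $h<4$. Fix a constant $C$ for which Lemma 7.1 on $C$ cups gives fill at least 7.

Suppose that the filler pours only into a set $R$, and write $\operatorname{tot}(R)$ for its total fill. The *waste* of a step is 1 minus the water removed from $R$. Each step changes $\operatorname{tot}(R)$ by its waste minus $\varepsilon$.

To *calibrate* $R$, repeatedly run Lemma 7.1 on $C$ cups that have not yet been seen during this calibration, until fewer than $C$ such cups remain. Then pour less than one unit into each seen cup, to give it a prescribed fractional part. Any leftover budget goes into one designated cup.

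This takes $O(|R|)$ steps in expectation. All but $C$ cups reach their prescribed values modulo 1, apart from an upward shift equal to the waste incurred in serving them.

**Measuring a total.** For parts (a) and (b), the filler uses an even number $m\le n$ of cups, where $m^2\le T$. It aims for a backlog $b$ with $7\le b\le\ln m$. It *wins* if some step ends with a fill of at least $b+1$, and it then holds that cup. We analyze the game up to a win or step $T$.

In any stretch played inside $R$, the value $\operatorname{tot}(R)$ falls by at most 1. The total waste is at most $m(b+1)+1\le m^2$. Call a trial *dirty* if its waste exceeds $m^{-2}$. The stretch then contains at most $m^4$ disjoint dirty trials.

**LEMMA 7.2.** *Let $\kappa=1$ if $h\le3$, and let $\kappa=\lceil8(b+1)/(4-h)\rceil$ if $3<h<4$. Let $\sqrt m/2\le|R|\le m$. There is a strategy that pours only into $R$, takes $m^{O(\kappa)}$ expected steps, and, unless it wins, returns a number $M$. Except with probability $e^{-m}$,*
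$$\operatorname{tot}_{\rm before}(R)-E\le M\le\operatorname{tot}_{\rm after}(R)+E,\qquad\text{where }E=\Theta(\kappa).$$

*Proof.* We repeat a trial that takes *readings* of uniformly random cups of $R$.

*Case $h\le3$.* The filler may ignore information, so assume that $h=3$. Calibrate to fractional part $1-1/(2m)$. In one further step, pour $3/(4m)$ into every cup, putting the rest into the designated cup. If the waste so far is at most $m^{-2}$, then all but $C+1$ fills now lie in
$$\{1,2,\dots\}+[1/(4m),\,1/(2m)].$$
Pour $\beta$ into a random cup. The reading is its previous fill if it is now visible, and 1 otherwise. A cup is visible exactly when its previous fill exceeded $2+\varepsilon$. The reading is therefore within $1/(2m)$ of that fill for all but $C+1$ cups.

*Case $3<h<4$.* Put $a=(4-h)/4$. Calibrate to fractional part $1-a$. Then repeat Lemma 7.1 on $C$ fixed cups until one has fill at least 7, and call it the *monitor*.

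In round $i$ of the trial, pour $1-a$ into a random cup and $a-\varepsilon$ into the monitor. Let $f$ be the random cup's fill before the round. Define the reading to be $f$ if $f+1-a+\beta>h$, and $1-a$ otherwise. This definition does not depend on the emptier's response.

If the emptier serves the monitor, pour $\beta$ into the random cup. This reveals the reading and ends the trial. Otherwise, continue to the next round. The monitor has then gained at least $a/2$, so a trial has at most $\kappa$ rounds unless the filler wins.

Every $f\ge2-a$ is read exactly. If the waste so far is at most $m^{-2}$, the reading is therefore within $m^{-2}$ of $f$ for all but $2C+i$ cups.

*The estimate.* In both cases, a reading is always within 4 of the fill. Given the state before the random choice, $|R|$ times the reading thus has mean $\operatorname{tot}(R)\pm O(\kappa)$, unless the trial is already dirty. In that case, the error is at most $4m$.

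Run $m^{10+3\kappa}$ trials, regarding those of the first case as having one round. Let $n_i$ be the number that reach round $i$. Since $n_{\kappa+1}=0$, there is a first $i$ with $n_{i+1}\le n_i/m^3$, and it satisfies $n_i\ge m^{10}$. Let $M$ be $|R|$ times the average round-$i$ reading, counting unrevealed readings as 0.

The scaled readings lie in $[0,m^2]$, so unrevealed readings and dirty trials contribute error $O(1)$. By Azuma's inequality, the average of the first $v$ scaled round-$i$ readings is within 1 of the average of their conditional means, except with probability $2e^{-v/(2m^4)}$. A union bound over $i\le\kappa$ and $v\ge m^{10}$ gives failure probability at most $e^{-m}$. Finally, every intermediate total lies between $\operatorname{tot}_{\rm before}(R)-1$ and $\operatorname{tot}_{\rm after}(R)+1$. ∎

Measurements allow the filler to discard cups that hold less than the average.

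*Proof of Theorem 1.3(a) and (b).* Choose an even $g=\Theta(E^2)$ with $\sqrt{g-C}/12\ge3E+2$. For large $m$, we have $2g\le\sqrt m$. The filler maintains a set $R$, initially all $m$ cups, and a number $\alpha$, initially 0. The invariant is that $\operatorname{tot}(R)\ge\alpha$ when $R$ is adopted. Hence $\operatorname{tot}(R)\ge\alpha-1$ afterwards.

While $|R|\ge\sqrt m$, repeat the following attempt.

1. Pair up the cups of $R$, and calibrate each pair to fractional parts $1/4$ and $3/4$.
2. Choose $g$ pairs uniformly at random. Form $G$ by choosing a random cup from each.
3. Measure $R\setminus G$, obtaining $M$. Put $\alpha'=\alpha(1-g/|R|)$. If $M\ge\alpha'+2E$, replace $(R,\alpha)$ by $(R\setminus G,\alpha'+E)$.

Correct measurements preserve the invariant. We stop the analysis at the first incorrect one.

Suppose that the calibration is not dirty. Let $X$ be the total fill of the chosen pairs. It has mean $2g\operatorname{tot}(R)/|R|\le m^2$. By Markov's inequality, $X\le\mathbb EX+2$ with probability at least $m^{-2}$.

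In at least $g-C$ of the chosen pairs, the two fills differ by at least $1/3$. Given the pairs, $\operatorname{tot}(G)-X/2$ is thus a sum of independently signed terms with variance $v\ge(g-C)/36$. Its fourth moment is at most $3v^2$. By the Paley–Zygmund inequality and symmetry, it is at most $-\sqrt v/2\le-3E-2$ with probability at least $3/32$.

When both events occur, $\operatorname{tot}(R\setminus G)\ge\alpha'+3E$, and a correct measurement causes a replacement. At most $m^4$ calibrations for a given $R$ are dirty, so each replacement takes $O(m^4)$ attempts in expectation. The whole procedure takes $m^{O(\kappa)}$ expected steps. It makes an incorrect measurement with probability $O(m^5e^{-m})$.

Each replacement raises $\alpha/|R|$ by $E/(|R|-g)$. If the procedure finished without a win, the average fill in $R$ would be at least
$$\frac E{2g}\ln m-1=\Omega\Big(\frac{\ln m}\kappa\Big)-1.$$

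For $h\le3$, take $m\approx\min\{n,T^c\}$ and $b=c\ln m$. For $3<h<4$, take $\ln m\approx\min\{\ln n,c(\ln T)^{2/3}\}$ and $b=c\sqrt{\ln m}$. If the constant $c>0$ is small enough, the average above exceeds $b+1$, so the procedure cannot finish without a win. Its expected length is also at most $T/10$. By Markov's inequality, the filler wins by step $T$ with probability at least $1/2$. ∎

Finally, the wall in Theorem 1.1(a) cannot be lowered.

**PROPOSITION 7.1.** *For every $h<2$ there is an $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $n$ is large, then against any emptier an $h$-elevated filler reaches backlog $\Omega(\log n)$ within $O(n\log n)$ steps, with probability at least $1/2$.*

*Proof.* We may assume that $h\ge1$. Put $a=(2-h)/4$, and take $\varepsilon_0\le a/2$. A trial calibrates all cups to fractional part $1-a$, and then pours $1-2a$ into each cup. The second phase takes at most $(1-a)n$ steps, so at least $an$ cups are not served during it.

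If the trial wastes at most $a^2n/2$, then at most $an/2$ cups are shifted by $a$ or more. In that case, at least $an/2-C$ cups finish with fill at least $2-3a>h$.

Run up to $k=\lceil8a^{-2}\ln n\rceil$ trials, stopping once that many cups are visible or some fill exceeds $\ln n$. With probability at least $1/2$, this takes at most $C'kn$ steps, for a constant $C'$. If all $k$ trials finished in that time without stopping, their total waste would be at most $n\ln n+\varepsilon C'kn$. For $\varepsilon_0\le a^2/(4C')$, this is less than $ka^2n/2$, a contradiction.

So either some fill exceeds $\ln n$, or $\Omega(n)$ cups are visible. In the latter case, repeatedly divide the budget evenly among these cups. After each step, drop the cup that was served, or an arbitrary one if none of them was. The last cup gains $\Omega(\log n)$ water. ∎

## A Proof of Claim 1

Let $\theta=\eta/4$. By convexity, $e^{\pm\theta x}\le1+(e^{\pm\theta}-1)x$ for $x\in[0,1]$. We also have $e^\theta-1\le\theta e^\theta$ and $1-e^{-\theta}\ge\theta e^{-\theta}$. Hence
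$$\mathbb E[e^{\theta X_i}\mid\mathcal F_{i-1}]\le\exp(\theta e^{\eta/2}\nu_i)\le e^{\theta(1+\eta)\nu_i},$$
$$\mathbb E[e^{-\theta X_i}\mid\mathcal F_{i-1}]\le\exp(-\theta e^{-\eta/2}\nu_i)\le e^{-\theta(1-\eta)\nu_i}.$$
It follows that
$$\exp\Big(\theta\sum_{i\le t}\big(X_i-(1+\eta)\nu_i\big)\Big)\quad\text{and}\quad\exp\Big(\theta\sum_{i\le t}\big((1-\eta)\nu_i-X_i\big)\Big)$$
are nonnegative supermartingales that start at 1. By the maximal inequality, each ever exceeds $e^L$ with probability at most $e^{-L}$. If neither does, taking logarithms gives the claim. ∎
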